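# REPRESENTATIVE ROUTING VIA NARROW LAYERS: SHARP WIDTH THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A representative router receives a prompt and selects $k$ of $n$ simulated individuals whose viewpoints should proportionally represent all $n$. The RL-SCA router (Anonymous, 2026) applies an affine map to a hidden layer of width $h$ and keeps the $k$ highest scores. We ask how large $h$ must be, and find two sharp thresholds as $k$ and $n/k$ grow. Exact mPJR+, and every distance relaxation of it by a factor below 2, requires width $(2+o(1))k$, asymptotically the cost of expressing every slate. At factor 2 the threshold drops to $2k/\ln(n/k)$, provided that $k$ divides $n$ or $n\gg k^{3/2}$, and no larger factor lowers it further. The same threshold governs an mEJR+ factor of 4. Across each threshold, the satisfaction rate that can be guaranteed rises from $o(1)$ to $1-o(1)$. Finally, for sufficiently large populations, a single output layer of width $O(\log^2 k)$ supports the relaxed guarantees in every viewpoint geometry, and width $\Omega(\log k)$ is necessary.

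## 1 INTRODUCTION

Simulation-augmented generation answers a contested question by consulting simulations of the people it concerns. To limit the cost, Kraiczy et al. (2026) consult only a slate of $k$ among $n$ simulations, and evaluate it with the proportionality axiom mPJR+. Anonymous (2026) trains a small network, the RL-SCA router, to choose this slate from the prompt alone, using the mEJR+ factor to define the reward. Its last hidden layer has 64 or 128 units, a width treated as a hyperparameter.

**The width question and formalization.** Everything the router infers about a prompt must pass through this layer. Once the output weights are fixed, only certain slates can occur as the top $k$. If none of them is proportional for a given prompt, no improvement of the earlier layers can help. We ask for the least width at which this obstruction disappears.

**Prior work and its limitations.** Work on embedding-based retrieval determines the dimension needed to express *prescribed* answer sets. With inner-product scores, expressing all sets of size at most $k$ takes exactly $\min\{2k,n-1\}$ dimensions (Wang et al., 2026). This gives an upper bound for routing. It gives no lower bound, because a router may return any proportional slate, and it leaves open whether that freedom saves any width.

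**Our approach: comparing reachable and proportional slates.** A layer of width $h$ reaches at most roughly $(n/k)^{h/2}$ slates. Exact mPJR+ can prescribe almost every member of a slate. After distances are relaxed by a factor of 2, however, about an $e^{-k}$ fraction of all slates are acceptable, regardless of $n$. These counts suggest the two thresholds. To attain the smaller one, we construct an output layer whose slates behave almost like independent samples.

Our contributions are:

- **Sharp thresholds.** We determine the necessary width, including its leading constant, and show that it changes abruptly at distance factor 2 (Theorem 1). From that factor on, larger populations permit narrower routers.
- **A guarantee at experimental scale.** For $n=300$ and $k=10$, width 7 supports the relaxed guarantees on more than 95% of the prompts from any distribution (Corollary 1).
- **One output layer for all prompts.** For large populations, serving every geometry takes width $2k-O(1)$ below factor 2, and between $\Omega(\log k)$ and $O(\log^2k)$ from factor 2 on (Theorem 2).

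### 1.1 Preliminaries

**Proportional representation.** Let $N=[n]$ and $2\le k<n$, and write $m=\lfloor n/k\rfloor$ and $q=\lceil n/k\rceil$. A *slate* is a $k$-subset of $N$. Each prompt induces a *geometry*, which is a pseudometric $\Delta$ on $N$.

**Definition 1 (Approximate mPJR+ and the mEJR+ factor).** Given a slate $X$, consider all triples $(\ell,S,c)$ with $\ell\in[k]$, $S\subseteq N$, $|S|\ge \ell n/k$ and $c\in N\setminus X$. For each, put $r=\max_{i\in S}\Delta(i,c)$.

The slate satisfies *$\gamma$-mPJR+* (He et al., 2026) if, for every triple, $\ell$ members of $X$ each lie within $\gamma r$ of some member of $S$. Its *mEJR+ factor* $\beta^\star(X)$ (Anonymous, 2026) is the least $\beta$ such that, for every triple, a single member of $S$ has $\ell$ members of $X$ within $\beta r$. The factor is infinite if there is no such $\beta$.

Exact mPJR+ is the case $\gamma=1$, and it is satisfiable in every geometry (He et al., 2026, Proposition 9). Also, $\beta^\star(X)\le\gamma$ implies $\gamma$-mPJR+. We distinguish two kinds of criteria:

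- A *strict criterion* is $\gamma$-mPJR+ for a fixed $\gamma\in[1,2)$.
- A *relaxed criterion* is $\gamma$-mPJR+ for a fixed $\gamma\in[2,\infty)$, or $\beta^\star\le\beta$ for a fixed $\beta\in[4,\infty)$.

**Routers.** A *head* of width $h\ge1$ consists of weights $w_i\in\mathbb R^h$ and biases $b_i\in\mathbb R$ for $i\in N$. At activation $u\in\mathbb R^h$, simulation $i$ has score $\langle w_i,u\rangle+b_i$. A slate is *reachable* if, at some activation, all its members score strictly higher than all nonmembers.

There are finitely many slates, so finitely many activations suffice to produce them. Tie-breaking by index can therefore be absorbed into the biases, as can a translation that makes all activations nonnegative.

We leave the map from prompts to activations unrestricted. Our lower bounds thus apply to every architecture that ends in an affine map followed by top-$k$ selection. Our upper bounds concern what that final layer can express.

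## 2 WIDTH THRESHOLDS FOR PROPORTIONAL REPRESENTATION

Routers are trained for a distribution of prompts and compared by satisfaction rate. We measure the power of a given width in the same way.

**Definition 2 (Guaranteed satisfaction rate).** Fix a criterion. A head *serves* a geometry if some reachable slate meets the criterion in that geometry. Define
$$\mathrm{Sat}(n,k,h)=\inf_{\mathcal D}\ \max_{H}\ \Pr_{\Delta\sim\mathcal D}[H\text{ serves }\Delta],$$
where $\mathcal D$ ranges over finitely supported distributions of geometries and $H$ over heads of width $h$.

**Theorem 1 (Sharp width thresholds).** *Fix $\eta\in(0,1)$, and let $k\to\infty$ and $m\to\infty$.*

*(a) For a strict criterion, $\mathrm{Sat}=1$ if $h\ge2k-1$, and $\mathrm{Sat}\to0$ if $h\le(2-\eta)k$.*

*(b) For a relaxed criterion, $\mathrm{Sat}\to0$ if $\lceil h/2\rceil\ln m\le(1-\eta)k$.*

*(c) For a relaxed criterion, $\mathrm{Sat}\to1$ if $\lceil h/2\rceil\ln m\ge(1+\eta)k$ and $n\bmod k=o(m\sqrt k)$.*

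The last condition in (c) holds whenever $k$ divides $n$, and whenever $n/k^{3/2}\to\infty$. The proof also gives finite bounds. The following one uses the size of the Humanual Opinion experiment of Anonymous (2026).

**Corollary 1 (Width at experimental scale).** *For every relaxed criterion, $\mathrm{Sat}(300,10,7)>0.95$.*

### 2.1 Counting Reachable Slates

We use the sampling argument of Clarkson & Shor (1989), keeping track of the dependence on dimension.

**Lemma 1 (Reachable slates).** *Let $D=h+1$. A head of width $h$ reaches at most*
$$(n/k)^{\lceil h/2\rceil}\,\bigl(22(1+k/D)\bigr)^D$$
*slates.*

*Proof.* If $n\le D$, the bound exceeds $2^n$, so assume $n>D$. Each reachable slate is strictly separated from its complement among the points $(w_i,b_i)\in\mathbb R^D$. A small perturbation preserves these separations and puts the points in general position.

For a reachable slate $X$, the affine functions that are nonnegative on $X$ and nonpositive off $X$ form a nonzero pointed polyhedral cone. An extreme ray of this cone vanishes on exactly $D$ points. Hence $X$ consists of the points strictly on the positive side of an oriented hyperplane spanned by $D$ points, together with a subset of those $D$ points. Let $P$ count such hyperplanes with at most $k$ points on the positive side. Then at most $2^DP$ slates are reachable.

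Keep each point independently with probability $\pi=D/(D+k)$. With probability at least $\pi^D(1-\pi)^k$, a counted hyperplane keeps its $D$ spanning points and loses every point on its positive side.

Put $a=\lfloor D/2\rfloor=\lceil h/2\rceil$. By the upper bound theorem (McMullen, 1970), $s$ points in general position span at most $2\binom sa$ oriented hyperplanes with an empty positive side. Taking expectations gives
$$P\le 2\binom na\pi^{a-D}(1-\pi)^{-k}.$$
Here $(1-\pi)^{-k}\le e^D$ and $\pi^{-1}=1+k/D$. Since $D/3\le a\le D/2$, we also have
$$\binom na\le(en/a)^a\le(3e)^{D/2}(n/k)^a(1+k/D)^a.$$
The lemma follows from $2\le2^{D/2}$ and $2e\sqrt{6e}<22$. □

*Proof of Theorem 1(a).* The upper bound is the standard moment-curve construction. Take $w_i=(i,i^2,\dots,i^{2k-1})$ and $b_i=-i^{2k}$. For every slate $X$, some activation gives the scores $-\prod_{x\in X}(i-x)^2$ up to a common additive constant. Every slate is therefore reachable, including one satisfying exact mPJR+.

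For the lower bound, form $L=\lfloor n/(q+2)\rfloor$ disjoint stars, each with a hub and $q+1$ leaves. A hub is at distance 1 from its leaves. All other pairs of distinct simulations are at distance 2. Assign the simulation indices uniformly at random.

Suppose a slate contains neither the hub of some star nor two of its leaves. Then $q$ unselected leaves and the hub witness a violation of $\gamma$-mPJR+ for every $\gamma<2$. An acceptable slate consequently contains at least $t=2L-k$ hubs. A fixed slate does so with probability at most $\binom kt(L/n)^t\le2^k(k/n)^t$. For $h\le2k$, Lemma 1 and a union bound give
$$\mathrm{Sat}(n,k,h)\le e^{O(k)}(n/k)^{\lceil h/2\rceil-t}.\tag{1}$$
As $t=(1-o(1))k$, this tends to zero when $h\le(2-\eta)k$. □

*Proof of Theorem 1(b).* Choose $L=\lfloor n/q\rfloor=(1-o(1))k$ disjoint classes of size $q$ uniformly at random. Distances are 0 within a class and 1 between all other distinct simulations. A slate that misses a class fails every relaxed criterion: take $S$ to be that class and $c\in S$.

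A fixed slate meets all classes with probability at most
$$\frac{k!}{(k-L)!}\left(\frac q{n-k}\right)^L=e^{o(k)}\prod_{i=0}^{L-1}\left(1-\frac ik\right)=e^{-(1-o(1))k},$$
where we used $\int_0^1\ln(1-x)\,dx=-1$. The hypothesis gives $h+1=o(k)$, so by Lemma 1 at most $e^{(1-\eta+o(1))k}$ slates are reachable. A union bound completes the proof. □

### 2.2 Constructing a Narrow Head

A *transversal* of disjoint sets $G_1,\dots,G_k$ is a slate with one member in each. The next lemma reduces the relaxed criteria to finding a transversal. Its budget procedure is that of Fair Greedy Capture (Ebadian & Micha, 2025).

**Lemma 2 (Proportional transversals).** *Every geometry admits disjoint sets $G_1,\dots,G_k$ of size $m$ all of whose transversals satisfy 2-mPJR+ and have $\beta^\star\le4$.*

*Proof.* Give each simulation budget 1. In round $t\in[k]$, take a closed ball of least radius that is centered at a simulation and holds remaining budget at least $n/k$. Charge its members $n/k$ in total, and let $P_t$ be the set of those who pay. Any $j$ of the sets $P_t$ together contain at least $jn/k\ge jm$ simulations. Hall's theorem therefore gives disjoint subsets $G_t\subseteq P_t$ of size $m$.

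Consider a transversal and a triple $(\ell,S,c)$ with radius $r$. All budget is eventually spent, so members of $S$ pay in at least $\ell$ rounds. Before each of the first $\ell$ such rounds, $S$ still holds at least $n/k$. The ball chosen in that round thus has radius at most $r$. Its representative lies within $2r$ of a paying member of $S$, and hence within $4r$ of every member of $S$. □

**The bundle head.** Write $k=k_1+\dots+k_g$ with positive integers $k_t$. Choose disjoint *bundles* $B_{t,a}\subseteq N$ of size $k_t$, for $t\in[g]$ and $a\in[m]$. The activation is $(u_1,\dots,u_g,v_2,\dots,v_g)$, and we put $v_1=0$. Members of $B_{t,a}$ receive score
$$u_ta+v_t-a^2,$$
and simulations in no bundle receive score 0. This head has width $2g-1$.

Given $(a_1,\dots,a_g)\in[m]^g$, set $u_t=2a_t$ and $v_t=a_1^2-a_t^2$. The score on $B_{t,a}$ becomes $a_1^2-(a-a_t)^2$. Thus all $m^g$ slates $\bigcup_tB_{t,a_t}$ are reachable.

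**Second moment.** Assume $m\ge3$. Fix a geometry and its sets $G_1,\dots,G_k$, and relabel the head by a uniformly random permutation of $N$. Let $Z$ count the transversals among the $m^g$ slates above.

Each slate is a transversal with probability $m^k/\binom nk$. Given that it is, another slate sharing $j$ of its members is a transversal with probability $(m-1)^{k-j}/\binom{n-k}{k-j}$. Define
$$R(j)=\frac{(m-1)^{k-j}\binom nk}{m^k\binom{n-k}{k-j}},\qquad J=\sum_{t=1}^gk_t\xi_t,$$
where the $\xi_t$ are independent Bernoulli variables of mean $1/m$. The overlap of two independently chosen bundle slates is distributed as $J$, so $\mathbb EZ^2/(\mathbb EZ)^2=\mathbb ER(J)$. By Cauchy–Schwarz, $\Pr[Z>0]\ge1/\mathbb ER(J)$.

This holds for each geometry. Averaging over $\mathcal D$ and fixing the best permutation gives, for every relaxed criterion,
$$\mathrm{Sat}(n,k,2g-1)\ge\frac1{\mathbb ER(J)}.\tag{2}$$

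**Lemma 3 (Overlap bound).** *Let $m\ge3$ and $j_0=(k-1-(n\bmod k))/m$. For $0\le j\le k$,*
$$\ln R(j)\le\frac m{m-2}\cdot\frac{(j-j_0)^2+1}k.$$

*Proof.* The mean of $R$ under the hypergeometric probabilities $\binom kj\binom{n-k}{k-j}/\binom nk$ equals 1, so $\min R\le1$. Moreover,
$$\frac{R(i+1)}{R(i)}=\frac{n-2k+i+1}{(m-1)(k-i)}=1+\frac m{m-1}\cdot\frac{i-j_0}{k-i}.$$
The minimum is therefore attained at $j^*=\lceil j_0\rceil$, and $R(j^*)\le1$.

For $j\ge j^*$, Bernoulli's inequality gives
$$\ln R(j)\le\frac m{m-1}\sum_{i=j^*}^{j-1}\ln\frac{k-j_0}{k-i}\le\frac m{m-1}\int_{j_0}^j\ln\frac{k-j_0}{k-x}\,dx\le\frac m{m-1}\cdot\frac{(j-j_0)^2}{k-j_0}.$$
The last step uses $\int_0^y-\ln(1-x)\,dx=\sum_{s\ge1}\frac{y^{s+1}}{s(s+1)}\le y^2$ for $y\in[0,1]$. This case follows because $k-j_0\ge k(m-1)/m$ and $m^2/(m-1)^2\le m/(m-2)$.

For $i<j^*$, we have
$$\ln\frac{R(i)}{R(i+1)}=\ln\left(1+\frac{m(j_0-i)}{n-2k+i+1}\right)\le\frac{m(j_0-i)}{(m-2)k}.$$
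The case $j<j^*$ now follows from $\sum_{i=j}^{j^*-1}(j_0-i)\le\frac12(j_0-j+\frac12)^2\le(j_0-j)^2+1$. □

*Proof of Theorem 1(c).* Take $g=\min\{k,\lceil h/2\rceil\}$, so that $2g-1\le h$, and make the $k_t$ as equal as possible. Their maximum $\bar k$ is at most $1+(\ln m)/(1+\eta)$.

Put $Y=(J-k/m)^2/k$. The hypothesis on $n\bmod k$ gives $|j_0-k/m|=o(\sqrt k)$. Apply Lemma 3 and the inequality $(x+y)^2\le(1+\eta/4)x^2+(1+4/\eta)y^2$. For large $m$, uniformly in $J$,
$$\ln R(J)\le(1+\eta/2)Y+o(1).\tag{3}$$
Since $\mathbb EY\le\bar k/m\to0$, we have $Y\to0$ in probability. It remains to control its tail.

The Kearns–Saul inequality (Berend & Kontorovich, 2013, Theorem 4) states that a Bernoulli variable $\xi$ of mean $p<1/2$ satisfies
$$\mathbb Ee^{s(\xi-p)}\le\exp\left(\frac{(1-2p)s^2}{4\ln((1-p)/p)}\right)\qquad(s\in\mathbb R).$$
As $\sum_tk_t^2\le k\bar k$, it follows that
$$\mathbb Ee^{s(J-k/m)}\le\exp\left(\frac{s^2k\bar k}{4\ln(m-1)}\right).$$
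Let $\kappa=1+3\eta/4$. Substitute $s=\sqrt{2\kappa/k}\,\Gamma$ for an independent standard Gaussian $\Gamma$, and average over $\Gamma$. For large $m$ this yields
$$\mathbb Ee^{\kappa Y}\le\left(1-\frac{\kappa\bar k}{\ln(m-1)}\right)^{-1/2}=O_\eta(1).$$
Since $\kappa>1+\eta/2$, the variables $e^{(1+\eta/2)Y}$ are uniformly integrable, so their means tend to 1. Equations (3) and (2) give $\mathrm{Sat}\to1$. □

*Proof of Corollary 1.* Use bundle sizes $(3,3,2,2)$, so that the width is 7 and $m=30$. The values below are rounded up where necessary.

| $j$ | 0 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $30^4\Pr[J=j]$ | 707281 | 48778 | 48778 | 841 | 3364 | 841 | 58 | 58 | 1 |
| $R(j)$ | 1.006 | 1.053 | 1.284 | 1.797 | 2.942 | 5.803 | 14.36 | 47.53 | 2369 |

Thus $\mathbb ER(J)<1.05$, and (2) applies. □

## 3 ONE HEAD FOR ALL PROMPTS

By Theorem 1, width 1 serves almost all prompts once the population is a sufficiently large exponential in $k$. That guarantee concerns a distribution fixed before the head. We now allow the geometry to be chosen after it.

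**Definition 3 (Universal width).** For a given criterion, $h_{\mathrm{all}}(n,k)$ is the least width of a head that serves every geometry on $N$.

**Theorem 2 (Universal heads).** *There is an absolute constant $C$ such that the following holds for every $k\ge2$ and all $n$ sufficiently large in terms of $k$.*

*(a) For a strict criterion, $2k-5\le h_{\mathrm{all}}(n,k)\le2k-1$.*

*(b) For a relaxed criterion, $\log_2k-2<h_{\mathrm{all}}(n,k)\le C\log^2k$.*

Part (a) follows from the proof of Theorem 1(a). For fixed $k$ and large $n$, that construction has $L=k-1$ stars, so $t=k-2$. The right side of (1) then tends to zero whenever $h\le2k-6$.

### 3.1 A Logarithmic Obstruction

We use the partition theorem of Yao & Yao (1985). For a finite measure on $\mathbb R^D$ with a continuous positive density, it gives a partition into $2^D$ convex regions of equal measure such that every hyperplane avoids the interior of some region.

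*Proof of the lower bound in Theorem 2(b).* Let $n>k^2$ and $D=h+1$, and suppose $2^{D+1}\le k$. Then $k<q\le n/2^D$. For each reachable slate, fix a hyperplane strictly separating its points $(w_i,b_i)$ from the others.

Let $\mu_i$ be a Gaussian probability measure centered at $(w_i,b_i)$. Choose its variance so small that it puts mass less than $1/(2nk)$ on the far side of each fixed hyperplane. Apply the partition theorem to $\sum_i\mu_i$. Call $i$ *attached* to a region if $\mu_i$ gives that region mass at least $1/(2nk)$.

Any $j$ regions have total mass at least $jq$. Simulations attached to none of them contribute less than $1/2$, so at least $jq$ simulations are attached to one of them. By Hall's theorem, there are disjoint classes of size $q$, one attached to each region. Let distances be 0 within these classes and 1 between all other distinct simulations.

For any reachable slate, some region lies on one side of its hyperplane, and so does the class attached to that region. Since $q>k$, this is the unselected side. The slate misses the class and fails every relaxed criterion. □

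### 3.2 Routing with Thin Slabs

For the upper bound, we place the simulations at random on a sphere of dimension $O(\log k)$ and select those closest to an equator. We first show that most equators meet any given large subset of the sphere. We then transfer this property to arbitrary large subsets of the simulations.

Fix $k$, and put $\delta=1/(2k^2)$ and $\alpha=\delta/(32k)$. Choose a prime $p=O(\log k)$ with $(3/5)^{p/2}\le\alpha$. Let $d=4p+1$, and let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^d$. For a Borel set $U\subseteq\mathbb S$, let $T_U(u)$ be the fraction of the equator $\mathbb S\cap u^\perp$ that lies in $U$.

**Lemma 4 (Equators meet large sets).** *There is $\theta=\theta(k)>0$ such that, whenever $\sigma(U)=\delta/4$, the set $B=\{u:T_U(u)<\theta\}$ has measure less than $1/(4k)$.*

*Proof.* By Frankl & Wilson (1981), a family of $(2p-1)$-subsets of $[4p-1]$ with no intersection of size exactly $p-1$ has at most $\binom{4p-1}{p-1}$ members. Add the element $4p$ to every $(2p-1)$-subset, and take the normalized $\pm1$ incidence vectors. This gives a finite set $V$ of unit vectors in $\mathbb R^{4p}\subset\mathbb R^d$. Any subset of $V$ without an orthogonal pair has density at most
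$$\binom{4p-1}{p-1}\Big/\binom{4p-1}{2p-1}=\prod_{i=p}^{2p-1}\frac i{4p-i}\le(3/5)^{p/2}\le\alpha.$$

Set $\theta=\alpha/|V|^2$, and suppose $\sigma(B)\ge1/(4k)$. Let $f$ be a unit vector orthogonal to $V$. Independently draw a uniform orthogonal matrix $Q$ and a number $\tau$ distributed as the inner product of two independent uniform points of $\mathbb S$. For $v\in V$, put
$$x_v=Qv,\qquad y_v=Q\bigl(\tau v+\sqrt{1-\tau^2}\,f\bigr).$$
For each $v$, the points $x_v$ and $y_v$ are independent and uniform. Hence $\{v:x_v\in U,\ y_v\in B\}$ has expected density at least $2\alpha$. With probability at least $\alpha$ its density exceeds $\alpha$, and then there are orthogonal $v,v'$ with $x_v\in U$ and $y_{v'}\in B$.

For fixed orthogonal $v,v'$, however, $(x_v,y_{v'})$ is a uniform orthogonal pair. It lies in $U\times B$ with probability $\int_BT_U\,d\sigma<\theta$. A union bound gives $\alpha<|V|^2\theta$, a contradiction. □

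**Thickening the equator.** Let $0<\varepsilon<1/2$. Given $u\in\mathbb S$, choose $u'$ uniformly at angle $\arcsin\varepsilon$ from $u$, and then choose $x$ uniformly on the equator of $u'$. The inner product $\langle x,u\rangle$ is distributed as $\varepsilon$ times a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

By rotational invariance, $x$ has a density $K(x,u)$ with respect to $\sigma$ that depends only on $\langle x,u\rangle$. It integrates to 1 in either variable, and for a constant $C_d$,
$$0\le K(x,u)\le\frac{C_d}\varepsilon\,\mathbf 1\{|\langle x,u\rangle|\le\varepsilon\}.\tag{4}$$
For finite measures $\nu_1,\dots,\nu_k$ on $\mathbb S$, define
$$\Lambda(\nu_1,\dots,\nu_k)=\int\prod_{j=1}^k\left(\int K(x,u)\,d\nu_j(x)\right)d\sigma(u).$$
A set $U\subseteq\mathbb S$ used as an argument stands for the restriction of $\sigma$ to $U$.

Let $\sigma(U)=\delta/4$. Then $\int_UK(x,u)\,d\sigma(x)=\mathbb E[T_U(u')\mid u]$, and $u'$ is uniform when $u$ is. By Lemma 4 and Markov's inequality, this integral is at least $\theta/2$ outside a set of $u$ of measure at most $1/(2k)$. Consequently, if $U_1,\dots,U_k$ all have measure $\delta/4$, then
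$$\Lambda(U_1,\dots,U_k)\ge c_0:=\tfrac12(\theta/2)^k.\tag{5}$$
The constant $c_0$ does not depend on $\varepsilon$.

**Sampling the weights.** Draw $z_1,\dots,z_n$ independently from $\sigma$, and fix disjoint blocks $N_1,\dots,N_k\subseteq N$ of size $m$. A set $A\subseteq N$ used as an argument of $\Lambda$ stands for the measure with mass $1/m$ at each $z_i$, $i\in A$.

**Lemma 5 (Transfer to the sample).** *Fix $k$ and $\lambda>0$, and set $\varepsilon=\lambda/m$. With probability $1-o(1)$ as $n\to\infty$, every choice of sets $A_j\subseteq N_j$ with $|A_j|\ge\delta m$ satisfies $\Lambda(A_1,\dots,A_k)\ge c_0/2$.*

*Proof Sketch.* We replace each $A_j$ in turn by a subset of the sphere of measure $\delta/4$, increasing $\Lambda$ by at most $o(1)$, and then apply (5). The replacement sets are determined by small subsamples of the $A_j$. There are few enough such subsamples for a union bound. Appendix B gives the full proof. □

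*Proof of the upper bound in Theorem 2(b).* Let $w_i=z_iz_i^\top$, viewed in the space of symmetric matrices, and let $b_i=0$. This head has width $d(d+1)/2=O(\log^2k)$. At activation $-uu^\top$, the scores are $-\langle z_i,u\rangle^2$. A slate is therefore reachable if it consists of exactly the simulations in some slab $\{x:|\langle x,u\rangle|\le\varepsilon\}$.

Expand $\Lambda(N_1,\dots,N_k)$ as an integral over $u$ and a sum over tuples in $N_1\times\dots\times N_k$. By (4), a tuple contributes at $u$ only if all its points lie in the slab of $u$. Let $\Lambda_{\mathrm{bad}}$ be the total contribution from those cases in which the slab also contains a further simulation.

A slab has measure $O_d(\varepsilon)$, and $K$ integrates to 1. Independence of the points gives $\mathbb E\Lambda_{\mathrm{bad}}=O_d(n\varepsilon)=O_k(\lambda)$. Fix $\lambda$ so that this is at most $c_0/8$. For large $n$, some realization then satisfies both $\Lambda_{\mathrm{bad}}<c_0/2$ and the conclusion of Lemma 5. For this head, any sets $A_j\subseteq N_j$ of size at least $\delta m$ have a reachable transversal.

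Now take any geometry and its sets $G_1,\dots,G_k$ from Lemma 2. Join $G_t$ to $N_j$ when $|G_t\cap N_j|\ge\delta m$. If some $a$ of the sets $G_t$ had at most $a-1$ neighbors, counting their members would give
$$am\le(a-1)m+k^2\delta m+k.$$
This is false for $m>2k$. By Hall's theorem there is a perfect matching. Let $A_j$ be the intersection of $N_j$ with its matched set. A reachable transversal of the $A_j$ is a transversal of the $G_t$, and so meets every relaxed criterion. □

## 4 DISCUSSION

In the worst case, exact proportionality is asymptotically as demanding for an output layer as arbitrary top-$k$ retrieval. Doubling the allowed distance makes the members of a cluster interchangeable. A router can use this freedom to save a factor of $\ln(n/k)$ in width on almost all prompts. For large populations, polylogarithmic width then suffices on all prompts.

Our upper bounds establish expressiveness. They do not show that suitable activations can be found efficiently or learned from prompt text, and the universal head comes with no margin guarantee. Three quantitative questions also remain. We have not removed the condition on $n\bmod k$ from Theorem 1(c), closed the gap between $\log k$ and $\log^2k$ in Theorem 2(b), or determined the width needed for mEJR+ factors below 4.

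## A RELATED WORK

**Social choice.** Aziz et al. (2024), Kellerhals & Peters (2024) and He et al. (2026) develop metric proportionality axioms, with algorithms that may return any slate. Ebadian & Micha (2025) obtain approximately proportional panels by drawing one member from each of $k$ greedily chosen balls. Lemma 2 applies their idea to our criteria. Our problem adds the constraint that the slate come from a family fixed before the geometry is known.

**Dimension of retrieval and routing.** Wang et al. (2026) give the $2k$ bound for retrieval using cyclic polytopes. Weller et al. (2025) and Bangachev et al. (2026) relate embedding dimension to the answer sets and margins that can be realized. Wong et al. (2026) bound the rank of mixture-of-experts routers that realize a given family of assignments. In these results the required outputs are prescribed, whereas we also optimize over the family of outputs.

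**Probabilistic and geometric tools.** The second moment in Section 2.2 is a variant of the one for perfect matchings in random regular hypergraphs. Cooper et al. (1996) treat fixed degree and edge size, and find a critical edge size close to the logarithm of the degree. Here both parameters grow, and one edge must come from each of $g$ classes.

Alon et al. (2005) use Yao–Yao partitions to find large homogeneous pairs in geometric relations, and Section 3.1 adapts that idea. Klartag & Regev (2011) prove that random equators sample large sets accurately. Lemma 4 asks only for a positive lower bound, which allows dimension $O(\log k)$. The proof of Lemma 5 draws on subsampling in sparse transference (Conlon & Gowers, 2016) and on the fingerprints of the container method (Balogh et al., 2015; Saxton & Thomason, 2015).

## B DETAILS OMITTED FROM SECTION 3

*Proof of Lemma 5.* Implied constants depend only on $k$ and $\lambda$. A point $x\in\mathbb S$ used as an argument of $\Lambda$ stands for a unit mass at $x$. We identify two events of probability $1-o(1)$, and then show that together they imply the conclusion.

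**Overlapping tuples contribute little.** For $j\in[k]$ and $\mathbf i=(i_{j+1},\dots,i_k)\in N_{j+1}\times\dots\times N_k$, define
$$W_j(x,\mathbf i)=m^{j-k}\int K(x,u)\prod_{t>j}K(z_{i_t},u)\,d\sigma(u).$$
Let $M_j(x)$ be the sum of $W_j(x,\mathbf i)W_j(x,\mathbf i')$ over ordered pairs of tuples that agree in at least one position. In particular, $M_k=0$.

Put $K_2(u,u')=\int K(x,u)K(x,u')\,d\sigma(x)$. By (4), $K_2=O(m)$. Suppose $u$ and $u'$ form an angle $\varphi\in(0,\pi)$. The intersection of their slabs projects into a parallelogram of area $4\varepsilon^2/\sin\varphi$ in the plane they span. Since $d\ge4$, the projection of $\sigma$ onto this plane has bounded density. Thus (4) also gives $K_2(u,u')=O(1/\sin\varphi)$. The angle between two uniform points has density proportional to $\sin^{d-2}\varphi$, and so $\iint K_2^2\,d\sigma\,d\sigma=O(1)$.

At most $m^{2(k-j)-s}$ pairs of tuples agree in exactly a given set of $s$ positions. Independence of the points therefore gives
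$$\mathbb E\int M_j\,d\sigma\le\sum_{s=1}^{k-j}\binom{k-j}s m^{-s}\iint K_2^{s+1}\,d\sigma\,d\sigma=O(1/m).$$
Let $\omega_j$ be $\sigma$ plus mass $1/m$ at each $z_i$ with $i\in N_j$. Its total mass is 2. These points are uniform and independent of the function $M_j$, so $\mathbb E\int M_j\,d\omega_j=O(1/m)$ as well. By Markov's inequality, with probability $1-o(1)$,
$$\int M_j\,d\omega_j\le m^{-1/2}\quad\text{for all }j\in[k].\tag{6}$$

**Sets with short descriptions are not oversampled.** Fix a small constant $\rho=\rho(k)\in(0,1/3)$. A *record* of length $j\le k$ is a sequence $(F_1,\dots,F_j)$ with $F_t\subseteq N_{t+1}\cup\dots\cup N_k$ and $|F_t|\le3\rho km$.

A record determines functions $\psi_t$ and sets $U_t$ recursively. First,
$$\psi_t(x)=\rho^{t-k}\Lambda(U_1,\dots,U_{t-1},x,F_t\cap N_{t+1},\dots,F_t\cap N_k).$$
Then $U_t$ is the set of measure $\delta/4$ on which $\psi_t$ is smallest, with ties broken by the first coordinate. Thus every value of $\psi_t$ outside $U_t$ is at least $\sup_{U_t}\psi_t$.

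For a fixed record, $U_j$ depends only on the points indexed by $F_1\cup\dots\cup F_j$. There are at most $3\rho k^2m\le\delta m/8$ of these if $\rho$ is small. Condition on them. By Hoeffding's inequality, the probability that more than $3\delta m/8$ of the other points of $N_j$ fall in $U_j$ is at most $e^{-\delta^2m/32}$.

There are at most $k(e/(3\rho))^{3\rho k^2m}$ records. For sufficiently small $\rho$, a union bound shows that, with probability $1-o(1)$,
$$|\{i\in N_j:z_i\in U_j\}|\le\delta m/2\quad\text{for every }j\text{ and every record of length }j.\tag{7}$$

**Replacing one set at a time.** Fix points satisfying (6) and (7), and let $A_1,\dots,A_k$ be as in the lemma. We build a record one entry at a time. Given its first $j-1$ entries, put
$$\phi(x)=\Lambda(U_1,\dots,U_{j-1},x,A_{j+1},\dots,A_k).$$
Since $\int_{U_t}K(y,u)\,d\sigma(y)\le1$, this is a sum over tuples $\mathbf i\in A_{j+1}\times\dots\times A_k$ of terms in $[0,W_j(x,\mathbf i)]$.

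Form $F_j$ by keeping each member of $A_{j+1}\cup\dots\cup A_k$ independently with probability $\rho$. Then $\mathbb E\psi_j(x)=\phi(x)$. Disjoint tuples survive independently, so $\operatorname{Var}\psi_j(x)\le\rho^{-2k}M_j(x)$. By (6) and Cauchy–Schwarz,
$$\mathbb E\int|\psi_j-\phi|\,d\omega_j=O(m^{-1/4}).$$
Also, $\mathbb E|F_j|\le\rho km$. By Markov's inequality, in some outcome neither quantity exceeds three times its bound. Append that $F_j$ to the record.

By (7), at least $\delta m/2$ members of $A_j$ have their points outside $U_j$. Hence
$$\frac1m\sum_{i\in A_j}\psi_j(z_i)\ge\frac\delta2\sup_{U_j}\psi_j\ge\int_{U_j}\psi_j\,d\sigma.$$
Replacing $\psi_j$ by $\phi$ at both ends gives
$$\Lambda(U_1,\dots,U_{j-1},A_j,\dots,A_k)\ge\Lambda(U_1,\dots,U_j,A_{j+1},\dots,A_k)-O(m^{-1/4}).$$
After $k$ steps, (5) yields $\Lambda(A_1,\dots,A_k)\ge c_0-O(m^{-1/4})$, uniformly over the sets $A_j$. This is at least $c_0/2$ for large $n$. □
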